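# How Many 1-Local Queries Does an Example Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bary (2015) showed that DNF formulas with evident examples are learnable in polynomial time with 1-local membership queries. The algorithm asks $n$ queries about each positive example. We study how far this number can be reduced.

For every constant $\delta>0$, we give a polynomial-time algorithm that asks only $\delta\log n+2$ queries per example. The algorithm is statistical, and among statistical algorithms its order of growth is optimal: with $b$ queries per example, the complexity is $n^{\Omega(\log n/(b+1))}$.

We also prove a lower bound for arbitrary polynomial-time algorithms that handle their examples one at a time. If Learning with Errors with uniform noise is nearly exponentially hard, then $(\log n)^{1/4-\delta}$ queries per example do not suffice. Both lower bounds hold for monotone formulas under a known distribution in which every positive example is evident.

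## 1 Introduction

*How many questions will an annotator answer about one sentence?* Someone who has just labelled a review as positive may agree to label it again with one word changed, and perhaps to do so a few more times. Nobody will do it once for every word in the dictionary.

The local query model of Awasthi et al. (2012) limits how far a query may be from a training example, but not how many queries may concern the same example. This matters for the main result of Bary (2015), which is that queries at distance 1 suffice to learn DNF formulas whose positive examples are *evident*. Roughly, an evident example satisfies one term and is not close to satisfying any other. Flipping each of its $n$ coordinates in turn exposes that term. Bary also showed that without queries the problem is as hard as learning decision trees.

This leaves open the whole range between $0$ and $n$ queries per example. We call this number the learner's *budget*. A learner with a small budget may still ask polynomially many queries in total. Its difficulty is that it sees small pieces of terms and is not told which pieces belong together.

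We prove three results about Bary's problem.

- For every $\delta>0$, budget $\delta\log n+2$ suffices for polynomial-time learning, by a statistical algorithm (Theorem 1).
- A statistical algorithm with budget $b$ has complexity $n^{\Omega(\log n/(b+1))}$ (Theorem 2). Thus **efficient statistical learning is possible if and only if the budget is $\Omega(\log n)$.** This statement is unconditional.
- Under a Learning with Errors (LWE) assumption, no polynomial-time learner, statistical or not, succeeds with budget $(\log n)^{1/4-\delta}$ (Theorem 3).

## 2 Previous Work

### 2.1 Local Membership Queries

Angluin and Kharitonov (1995) showed, under a cryptographic assumption, that membership queries do not help to learn general DNFs. Awasthi et al. (2012) separated radius $r+1$ from radius $r$ using cryptographic classes. Bary-Weisberg et al. (2016), who extended Bary's thesis, showed that radius $n^{0.99}$ does not help for DNFs or automata, and that constant radius does not help for decision trees.

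The reductions of Bary-Weisberg et al. make the entire neighbourhood of an example uninformative. That is impossible here, because the neighbourhood of an evident example spells out a term. We need instances in which all $n$ answers reveal the term while any $b$ of them are useless. We know of no earlier lower bound for evident DNFs against learners that make queries.

### 2.2 Learning from Partial Views

Limits on the number of *attributes* seen per example were studied by Ben-David and Dichterman (1998). Our learner sees the whole example, and only its queries are limited.

Dvir et al. (2012) related DNF learning to *population recovery*, the reconstruction of a distribution on $d$ strings from damaged samples. We use their scheme of extending and pruning prefixes. Moitra and Saks (2013) achieve polynomial time when a constant fraction of each string is visible. The partial identification method of Wigderson and Yehudayoff (2012) uses marginals on $O(\log d)$ coordinates and costs $d^{O(\log d)}$. De et al. (2016) achieve polynomial time from noisy copies of entire strings.

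Our algorithm builds on the idea of partial identification. It needs only about $\delta\log d$ coordinates, because it settles for a list containing the heavy strings and does not estimate their weights.

### 2.3 Other Related Work

Theorem 2 uses the statistical query framework of Kearns (1998) and a Fourier argument in the tradition of Blum et al. (1994). Theorem 3 combines several known tools:

- terms that verify guessed values of a secret key, as in Daniely and Vardi (2021);
- additive sharing against probing (Ishai et al., 2003);
- the shift that gives LWE security for key-dependent messages (Applebaum et al., 2009);
- rounding (Banerjee et al., 2012), obtained from uniform noise by rejection (see Bogdanov et al., 2016);
- guessing and rewinding, as in zero-knowledge simulators.

## 3 Setting

The instance space is $\{0,1\}^n$, and logarithms are to base 2. We write $x^{\oplus j}$ for $x$ with coordinate $j$ flipped. Examples are drawn from a distribution $\mathcal D$ and labelled by a target $h$. The loss of a hypothesis $\hat h$ is $\Pr_{x\sim\mathcal D}[\hat h(x)\ne h(x)]$.

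**Definition 1 (Budget).** A learner with *budget $b$* receives independent labelled examples one at a time. After receiving $(x,h(x))$, and before receiving the next example, it may adaptively ask for at most $b$ values $h(x^{\oplus j})$. It may remember everything it has seen. Given $\epsilon$, it must output a hypothesis of loss at most $\epsilon$ with probability at least $3/4$. It is *efficient* if it and its hypothesis run in time $\mathrm{poly}(n,1/\epsilon)$.

Bary's first algorithm is an efficient learner with budget $n$.

**Definition 2 (Statistical learner).** A *$b$-statistic* is a deterministic procedure that receives $(x,h(x))$, adaptively asks for at most $b$ values $h(x^{\oplus j})$, and outputs a number in $[-1,1]$. A *statistical learner with budget $b$* adaptively submits $b$-statistics with tolerances. For each, it receives the mean under $\mathcal D$, up to an adversarial error within the tolerance. It has *complexity at most $Q$* if it submits at most $Q$ statistics, all with tolerance at least $1/Q$.

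Suppose a statistical learner has polynomial complexity, and it, its statistics and its hypothesis run in polynomial time. Averaging each statistic over fresh examples then turns it into an efficient learner with the same budget.

## 4 Learning Evident DNFs on a Budget

### 4.1 Definitions and Notations

**Definition 3 (Bary, 2015).** A point $x$ satisfies a term $T$ of a DNF $F$ *evidently* if it satisfies $T$, and neither $x$ nor any $x^{\oplus j}$ satisfies another term of $F$. An *evident instance* is a pair $(\mathcal D,F)$ in which $F$ has at most $n^2$ terms and every positive point in the support of $\mathcal D$ satisfies some term evidently. The target $h$ is the function computed by $F$.

The next claim is immediate from the definition.

**Claim 1 (Bary, 2015).** If $x$ satisfies $T$ evidently, then $h(x^{\oplus j})=0$ exactly when variable $j$ occurs in $T$.

Our hard instances are made evident by Bary's device of doubling variables.

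**Claim 2.** Let $F$ be a monotone DNF whose variables come in pairs, with each term containing both or neither member of each pair. Suppose $x$ is constant on each pair and satisfies at most one term. If $x$ is positive, it is evident. If $x$ is negative, so are all its neighbours.

**Proof.** A term falsified by $x$ has at least two false variables, so it remains false after one flip. ∎

### 4.2 An Upper Bound

**Theorem 1.** For every constant $\delta>0$, evident instances are efficiently learnable by a statistical learner with budget $\delta\log n+2$.

We maintain a list of candidate terms. When the list becomes long, we find more than $n^2$ candidates that low-degree polynomials can tell apart. A rank argument then identifies one of them as rare.

Throughout this subsection, $\rho\ge2$ is a fixed integer and $Y\subseteq\{0,1\}^m$. "Find" means find in time $\mathrm{poly}(m,|Y|)$. Functions $f_1,\dots,f_r$ *separate* sets $Y_1,\dots,Y_r$ if $f_i$ equals $1$ on $Y_i$ and $0$ on every other $Y_j$.

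**Claim 3.** Let $\eta=(128\rho)^{-2}$. If $|Y|\ge2$, we can find one of the following:

1. a coordinate that takes each of its values on at least $\eta|Y|$ points;
2. $r\ge\rho$ literals that separate $r$ subsets of $Y$, each of size at least $|Y|/r^{17}$.

**Proof.** Complement coordinates so that each equals $1$ on at most half of $Y$. At step $i$, choose a coordinate $j_i$ that equals $1$ on the largest number $s_i$ of remaining points, and remove the set $B_i$ of these points. Stop when no nonzero point remains. Then $s_1\ge s_2\ge\cdots$ and $\sum_i s_i\ge|Y|/2$.

Let $t$ maximize $t^2s_t$. Since $\sum_i i^{-2}<2$, we have $s_t\ge |Y|/(4t^2)$. If $t\le64\rho$, then $s_1\ge\eta|Y|$, and $j_1$ gives the first outcome.

Otherwise let $U=\{i:t/2<i\le t\}$. The choice of $t$ gives $s_{\min U}\le4s_t$. All the sets $B_i$ with $i\in U$ were still present at step $\min U$. Hence each coordinate equals $1$ on at most $4s_t$ points of their union.

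For distinct $i,i'\in U$, give the arc $i\to i'$ weight equal to the fraction of $B_{i'}$ on which coordinate $j_i$ is $1$. Since $|B_{i'}|\ge s_t$, the total weight is at most $4|U|$.

Colour $U$ with 16 colours, one index at a time, always choosing the colour that adds the least monochromatic weight. The final monochromatic weight is at most $|U|/4$. So at least half of the indices have incoming monochromatic weight at most $1/2$. Among these, select a largest group of one colour. Its size is $r\ge|U|/32\ge t/64>\rho$.

For a selected $i$, let $Y_i$ consist of the points of $B_i$ on which the coordinates of all other selected indices vanish. The selected coordinates separate these sets, and
$$|Y_i|\ge \frac{s_t}2\ge\frac{|Y|}{8t^2}\ge\frac{|Y|}{2^{15}r^2}\ge\frac{|Y|}{r^{17}}.\qquad∎$$

Call an affine function *$C$-simple* if it depends on at most $C$ coordinates and its coefficients are rationals with numerators and denominators bounded by $C$ in absolute value.

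**Claim 4.** There is an integer $C=C(\rho)$ with the following property. If $|Y|\ge C$, we can find $r\ge\rho$ $C$-simple functions that separate $r$ subsets of $Y$, each of size at least $|Y|/r^C$.

**Proof.** Apply Claim 3. Whenever the first outcome occurs, split on that coordinate and continue in both parts, to depth $\rho$. Every set encountered has size at least $\eta^\rho|Y|$, which is at least $2$ for large $C$. If the second outcome ever occurs, it proves the claim for large $C$.

Otherwise we obtain $2^\rho$ leaves, using a set $V$ of fewer than $2^\rho$ coordinates. In each leaf, keep only the points with the most common restriction to $V$. At least $\eta^\rho2^{-2^\rho}|Y|$ points are kept in each leaf, and the $2^\rho$ restrictions are distinct.

A real affine space of dimension $e$ projects injectively onto some $e$ coordinates, so it contains at most $2^e$ Boolean points. Hence some $\rho$ of the restrictions are affinely independent. The corresponding sets are separated by rational affine functions of the coordinates in $V$. Up to renaming coordinates there are finitely many configurations for each $\rho$, so one constant $C$ covers all of them. ∎

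**Claim 5.** Let $K>0$ be real and $|Y|\ge CK^C$. We can find $Y'\subseteq Y$ with $|Y'|\ge K$, and polynomials $(p_y)_{y\in Y'}$ that separate the individual points of $Y'$. Each $p_y$ is a product of at most $\max\{0,\lceil\log_\rho K\rceil\}$ $C$-simple functions.

**Proof.** If $K\le1$, take one point and the empty product. Otherwise apply Claim 4, obtaining functions $f_i$ and disjoint sets $Y_i$ with $|Y_i|\ge C(K/r)^C$. Recurse in each $Y_i$ with parameter $K/r$, multiply the resulting polynomials by $f_i$, and take the union of the resulting sets. ∎

Put $d=n^2$, $K=d+1$, $\Lambda=CK^C$ and $\Delta=\lceil\log_\rho K\rceil$.

**Claim 6.** Let $\mu$ be a nonnegative measure on $\{0,1\}^m$ supported on at most $d$ points. Let $|Y|\ge\Lambda$ and $\theta>0$. We can find $y\in Y$ with $\mu(y)<\theta$ from estimates of $\mathrm{poly}(d)$ moments of $\mu$, each of degree at most $2\Delta$ and with error at most $\theta/\mathrm{poly}(d)$.

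**Proof.** Take exactly $K$ of the points given by Claim 5, and let $p(v)\in\mathbb R^K$ be the vector of their polynomials evaluated at $v$. The matrix
$$G=\sum_v\mu(v)\,p(v)p(v)^{\top}$$
is positive semidefinite of rank at most $d<K$. For each chosen point $y$, the vector $p(y)$ is the unit vector $e_y$. Therefore $G\succeq\mu(y)e_ye_y^\top$.

Each product $p_yp_{y'}$ expands into at most $(C+1)^{2\Delta}=\mathrm{poly}(d)$ monomials of degree at most $2\Delta$, with polynomially bounded coefficients. So we can compute a symmetric rational matrix $\hat G$ with operator norm error $\|\hat G-G\|\le\xi:=\theta/(4K)$.

Let $A=\hat G+2\xi I$. Then $G+\xi I\preceq A\preceq G+3\xi I$. Thus $A$ is positive definite and has an eigenvalue at most $3\xi$. Considering the trace of $A^{-1}$, we find a $y$ with $(A^{-1})_{yy}\ge1/(3\xi K)$.

Evaluating $A\succeq\mu(y)e_ye_y^\top$ at the vector $A^{-1}e_y$ gives $\mu(y)(A^{-1})_{yy}\le1$. Hence $\mu(y)\le3\xi K<\theta$. ∎

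Identify each string $y\in\{0,1\}^{2n}$ with the conjunction $T_y$ of the literals it marks. For a positive example $x$, let $v(x)$ be the string of the term it satisfies. For $y\in\{0,1\}^m$, let $\mu_m(y)$ be the probability that $x$ is positive and $v(x)$ begins with $y$.

> **Algorithm 1**
>
> 1. Let $Y$ contain only the empty string, and let $\theta=\epsilon/(2d)$.
> 2. For $m=1,\dots,2n$:
>    - replace each string of $Y$ by its two one-bit extensions;
>    - while $|Y|\ge\Lambda$, use Claim 6 to delete a string with $\mu_m(y)<\theta$.
> 3. For each $y\in Y$, estimate $\Pr[T_y(x)=1,\ h(x)=0]$ with tolerance $\epsilon/(4\Lambda)$.
> 4. Return the disjunction of the $T_y$ whose estimate is at most $\epsilon/(4\Lambda)$.

**Proof of Theorem 1.** By Claim 1, a literal on variable $j$ is marked in $v(x)$ exactly when $x$ satisfies it and $h(x^{\oplus j})=0$. Thus a moment of $\mu_m$ of degree at most $2\Delta$ is the mean of a $2\Delta$-statistic. Taking $\rho=2^{\lceil6/\delta\rceil}$ gives $2\Delta\le\delta\log n+2$.

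Each $\mu_m$ is supported on at most $d$ points, so Claim 6 applies. The list never exceeds $2\Lambda$ strings, so the running time and the inverse tolerances are polynomial.

Consider a term that is satisfied with probability at least $\theta$. None of its prefixes is deleted, and it passes the final test. Hence false negatives have probability at most $d\theta=\epsilon/2$. Each returned conjunction accepts negative examples of total probability at most $\epsilon/(2\Lambda)$. Hence false positives also have probability at most $\epsilon/2$. ∎

### 4.3 A Matching Lower Bound for Statistical Learners

**Theorem 2.** There is $c>0$ such that the following holds for all large $n$ and all integers $0\le b\le c\log n$. Put $Q=n^{c\log n/(b+1)}$. There are a distribution $\mathcal D$ and a family of monotone DNFs $F_z$, each with at most $n$ terms, such that:

1. Every $(\mathcal D,F_z)$ is an evident instance, and each term is satisfied evidently with probability at least $1/n$.
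2. Against a suitable oracle, every statistical learner with budget $b$ and complexity at most $Q$ has loss at least $1/2-1/Q$, with probability at least $1-1/Q$ over a uniform $z$ and its own coins.

By the first item, the bound also applies to the "weakly realized" instances of Bary's second theorem, which require a non-negligible probability of an evident example for each term.

The terms will be the words of a linear code with a secret shift. An example reveals just enough symbols to determine the word. We choose their positions so that any $b+1$ further symbols are tied to them only by long parity checks.

Put $L=\lfloor\log n\rfloor$, $r=b+1$, $u=L/r$ and $N=\lfloor L2^{u/20}\rfloor$. By taking $c$ small, we may assume that $u$ exceeds any desired constant. For large $n$ we have $4N\le n$.

Given $\lambda_0,\dots,\lambda_N\in\mathbb F_2^L$, call an $L$-element set $I\subseteq[N]$ *good* if both of the following hold:

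- $(\lambda_i)_{i\in I}$ is a basis.
- For each nonempty $B\subseteq\{0,\dots,N\}\setminus I$ with $|B|\le r$, the unique set $A(I,B)\subseteq I$ satisfying $\sum_{i\in B}\lambda_i=\sum_{i\in A(I,B)}\lambda_i$ has size at least $L/4$.

**Claim 7.** For some choice of the $\lambda_i$, at least a quarter of all $L$-element sets are good.

**Proof.** Choose the vectors uniformly and independently, and fix $I$. Its vectors form a basis with probability at least $\prod_{j\ge1}(1-2^{-j})>0.28$. Given the basis, each $A(I,B)$ is a uniform subset of $I$. By Hoeffding's inequality, it is too small with probability at most $e^{-L/8}$. For large $u$, the number of sets $B$ is at most
$$\big(e(N+1)/r\big)^r\le\big(2eu\,2^{u/20}\big)^r\le2^{L/10}.$$
So $I$ is good with probability at least $0.28-o(1)>1/4$. Now average over $I$. ∎

**Proof of Theorem 2.** Fix vectors as in Claim 7.

*The instances.* For each $i\in[N]$ and $a\in\mathbb F_2$, take a pair of variables and write $X_{i,a}$ for their conjunction. The remaining variables are unused. For $z\in\mathbb F_2^{\{0,\dots,N\}}$ and $w\in\mathbb F_2^L$, define
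$$c_i(w)=\langle\lambda_i,w\rangle+z_i,\qquad T_w=\bigwedge_{i\in[N]}X_{i,c_i(w)},\qquad F_z=\bigvee_{w:\,c_0(w)=1}T_w .$$

To draw $x\sim\mathcal D$, choose a uniform good set $I$ and a uniform $\sigma\in\mathbb F_2^I$. Set both variables of $X_{i,\sigma_i+1}$ to $0$ for each $i\in I$, and set all other variables to $1$.

Then $x$ satisfies $T_w$ exactly when $c_i(w)=\sigma_i$ for all $i\in I$. This system has one solution $w$, which is uniformly distributed. Claim 2 now gives the first item.

*Statistics barely depend on $z$.* Fix a $b$-statistic, and let $\Phi(z)$ be its mean when the target is $F_z$. Fix $x$, and write $c_i=c_i(w)$ for the solution $w$.

The label is $c_0$. If it is $0$, every query returns $0$. If it is $1$, flipping a variable of $X_{i,a}$ returns $0$ exactly when $c_i=a$, and flipping an unused variable returns $1$. The bits $c_i$ with $i\in I$ are determined by $x$.

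So for this $x$ the statistic is a decision tree of depth at most $r$ in the bits $(c_i)_{i\notin I}$, and the tree does not depend on $z$. Its Fourier expansion has the form
$$\sum_{B\cap I=\emptyset,\ |B|\le r}\alpha_x(B)(-1)^{\sum_{i\in B}c_i},\qquad |\alpha_x(B)|\le1,\qquad\sum_B|\alpha_x(B)|\le2^r.$$
The last bound holds because each leaf contributes at most $1$ to the sum. For nonempty $B$,
$$\sum_{i\in B}c_i=\sum_{i\in A(I,B)}\sigma_i+\sum_{i\in S}z_i,\qquad\text{where } S=B\cup A(I,B).$$
Here $|S|\le2L$ and $|S\cap I|\ge L/4$. Moreover, $B=S\setminus I$, so for each $x$ at most one $B$ produces a given $S$.

Averaging over $x$ gives $\sum_S|\hat\Phi(S)|\le2^r$. It also shows that each nonzero coefficient with $S\ne\emptyset$ satisfies
$$|\hat\Phi(S)|\le\Pr_{I\text{ good}}\big[|S\cap I|\ge L/4\big]\le4\cdot2^{2L}(L/N)^{L/4}.$$
The second inequality uses Claim 7 and a union bound over subsets of $S$. Since $L/N\le2^{1-u/20}$, for large $u$ we obtain
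$$\mathrm{Var}_z\Phi=\sum_{S\ne\emptyset}\hat\Phi(S)^2\le2^{r+2+9L/4-uL/80}\le2^{-uL/100}.\tag{1}$$

*The oracle.* The oracle answers $\mathbb E_z\Phi$ whenever this is within the tolerance, and gives the true mean otherwise.

Fix the learner's coins, and consider the run in which every answer is $\mathbb E_z\Phi$. This run produces at most $Q$ statistics and a hypothesis, all independent of $z$. The loss of that hypothesis is the mean of one more statistic. Its average over $z$ is $1/2$, because flipping $z_0$ flips the label of every example.

By (1) and Chebyshev's inequality, all these means are within $1/Q$ of their averages, except with probability at most $(Q+1)Q^2\,2^{-uL/100}$. Since $uL=L^2/(b+1)$, this is at most $1/Q$ for small $c$. Outside the exceptional event, the real run equals the run just considered, and the loss is at least $1/2-1/Q$. ∎

### 4.4 A Lower Bound for All Efficient Learners

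The instances above are linear, so a non-statistical learner can solve them by Gaussian elimination. To handle all learners we use a variant of LWE (Regev, 2005).

Let $\kappa$ be a power of two and $q=\kappa^3$. The secret $s$ is uniform in $\{0,\dots,\kappa-1\}^\kappa$. An *LWE sample* is a pair $(a,\langle a,s\rangle-e\bmod q)$, with $a$ uniform in $\mathbb Z_q^\kappa$ and $e$ uniform in $\{0,\dots,\kappa-1\}$.

**Assumption LWE($\beta$).** For all large $\kappa$, no circuit of size $2^{\kappa^\beta}$ distinguishes LWE samples with a common secret from uniform pairs with advantage $1/10$. The circuit receives as many samples as it can read.

The attacks known to us are consistent with this assumption for every $\beta<1$. The noise is uniform and the number of samples is large, so we do not claim that it follows from worst-case lattice assumptions.

**Theorem 3.** Assume LWE($\beta$) for some $2/3<\beta<1$, and let $0\le\alpha<\frac34-\frac1{2\beta}$. Then no efficient learner with budget $(\log n)^\alpha$ learns evident instances. This holds even for $\epsilon=1/10$, monotone formulas with at most $n$ terms, and a known distribution. In particular, if the assumption holds for all $\beta<1$, the conclusion holds for all $\alpha<1/4$.

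The terms must depend on the secret, and queries read the terms. We therefore split each secret-dependent value into $b+1$ shares. The shares are masked by pseudorandom values that the term itself computes from the same secret. Identity (2) below lets the reduction handle this circularity.

**Parameters.** Choose $\gamma\in(2/3,\beta)$ with $\alpha<\frac34-\frac1{2\gamma}$. Let $\ell$ be the power of two in $(\kappa^{\gamma/2}/2,\kappa^{\gamma/2}]$, and put
$$n=2^{\lceil\kappa^\gamma\rceil},\quad b=\lceil(\log n)^\alpha\rceil,\quad t=4b+1,\quad R=2t+\log\kappa,\quad p=\kappa^2.$$
Throughout, $\kappa$ is large. In particular, $1\le b\le\ell$.

**Rounding.** Identify residues with their least nonnegative representatives. Define $f:\mathbb Z_q^\kappa\to\mathbb Z_p$ by $f(a)=\lfloor(\langle a,s\rangle\bmod q)/\kappa\rfloor$. For every integer vector $g$,
$$f(a+\kappa g)=f(a)+\langle g,s\rangle\pmod p.\tag{2}$$

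Given a sample $(a,v)$, keep it only if $\kappa$ divides $v$, and output the *rounded sample* $(a,v/\kappa)$. For each $a$, exactly one value of $e$ is kept. So LWE samples yield $(a,f(a))$ with $a$ uniform, while uniform samples yield uniform elements of $\mathbb Z_q^\kappa\times\mathbb Z_p$.

**Cells and masks.** An example will encode a uniform matrix $X\in\mathbb Z_q^{R\times\kappa}$. Divide its columns into $\kappa/\ell$ *chunks* of length $\ell$, and let $X^c$ be the submatrix in chunk $c$.

A *cell* $i$ consists of a row, a chunk, and one of the $\log q$ binary digit positions. Its content is a string $X_i\in\{0,1\}^\ell$. For $g\in\{0,1\}^\ell$, let $g^{(i)}\in\{0,1\}^\kappa$ equal $g$ on the chunk of $i$ and zero elsewhere. Put
$$z(i,g)=\langle g^{(i)},s\rangle,\qquad\zeta(X)=\big(z(i,X_i)\big)_i .$$
The integers $z(i,g)$ lie in $[0,p)$, so nothing is lost by viewing them in $\mathbb Z_p$.

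A *mask* $\omega$ assigns a vector $\omega_c\in\{0,1\}^R$ to each chunk $c$. Let $a_\omega(X)\in\mathbb Z_q^\kappa$ equal $\omega_c^\top X^c$ on chunk $c$. Modulo $q$, the value $\langle a_\omega(X),s\rangle$ is a fixed integer combination of the entries of $\zeta(X)$. Hence there is a function $P_\omega:\mathbb Z_p^{\text{cells}}\to\mathbb Z_p$ with
$$P_\omega(\zeta(X))=f(a_\omega(X)).$$

A *slot* is a triple $(i,g,k)$, where $i$ is a cell, $g\in\{0,1\}^\ell$ and $k\in\mathbb Z_{b+1}$. The number of slots is $J=2^\ell\,\mathrm{poly}(\kappa)<2^{2\ell}$. We use a list of $J+1$ masks: one mask $\omega(i,g,k)$ for each slot, and a mask $\omega^*$ for the label.

**Claim 8.** The list can be chosen so that, for any collection of at most $t$ of its entries, the vectors $\omega_c$ are linearly independent modulo 2 in all but at most $3\ell$ chunks $c$.

**Proof.** Choose all vectors uniformly. Any $t$ entries are dependent in a given chunk with probability at most $2^{t-R}=2^{-t}/\kappa$, independently across chunks. So they are dependent in at least $3\ell$ chunks with probability at most $2^{-3\ell t}$. There are at most $2^{2\ell t}$ collections of size $t$, and a union bound finishes the proof. ∎

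**The instances.** Fix such a list. For $\zeta\in\mathbb Z_p^{\text{cells}}$, define the shares
$$m_{i,g,k}(\zeta)=P_{\omega(i,g,k)}(\zeta)-P_{\omega(i,g,k+1)}(\zeta)+\mathbf 1[k=0]\,z(i,g)\ \in\mathbb Z_p.$$
The sum over $k$ telescopes, so for every $\zeta$,
$$\sum_k m_{i,g,k}(\zeta)=z(i,g).\tag{3}$$

Give each slot a pair of variables. This uses $2J\le n$ variables, and the rest are unused. The example $x(X)$ sets both variables of slot $(i,g,k)$ to $0$ if $g=X_i$. It sets all other variables to $1$. Let $\mathcal D$ be the distribution of $x(X)$ for uniform $X$.

For an array $u=(u_{i,k})$ over $\mathbb Z_p$, put $\zeta^u_i=\sum_k u_{i,k}$. Let $T_u$ be the conjunction of the variables of all slots $(i,g,k)$ with $m_{i,g,k}(\zeta^u)\ne u_{i,k}$. Let $F_s$ be the disjunction of those $T_u$ for which $P_{\omega^*}(\zeta^u)$ is odd.

**Claim 9.** The pair $(\mathcal D,F_s)$ is an evident instance with at most $n$ terms. The label of $x(X)$ is the parity of $f(a_{\omega^*}(X))$. Flipping a variable of slot $(i,g,k)$ gives a positive point exactly when $x(X)$ is positive and
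$$m_{i,g,k}(\zeta(X))=m_{i,X_i,k}(\zeta(X)).$$

**Proof.** The logarithm of the number of arrays is
$$R\,(\kappa/\ell)(\log q)(b+1)\log p=O\big(\kappa^{2\alpha\gamma+1-\gamma/2}\log^3\kappa\big)=o(\kappa^\gamma),$$
by the choice of $\gamma$. So there are at most $n$ terms.

The point $x(X)$ satisfies $T_u$ exactly when $u_{i,k}=m_{i,X_i,k}(\zeta^u)$ for all $i,k$. Summing over $k$ and using (3) forces $\zeta^u=\zeta(X)$, and hence $u_{i,k}=m_{i,X_i,k}(\zeta(X))$. Conversely, (3) shows that this array is a solution. Thus exactly one $T_u$ is satisfied. The rest follows from Claims 1 and 2. ∎

**Claim 10.** There is a procedure that, given $b$ slots and access to LWE samples, outputs a matrix $X$, the label of $x(X)$, and the correct answers to queries in those slots. For every $s$ and every choice of slots, $X$ is uniform. The expected running time is $2^{O(\kappa^\gamma\log\kappa)}$. If the samples are uniform instead, the label is a uniform bit independent of $X$.

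**Proof.** First draw $X^c$ uniformly for each chunk $c$ containing the cell of a given slot. Call the following masks *needed*:

- the mask $\omega^*$;
- the masks $\omega(i,g',k)$ and $\omega(i,g',k+1)$, for each given slot $(i,g,k)$ and each $g'\in\{g,X_i\}$.

These are at most $t$ distinct entries of the list. Next draw $X^c$ uniformly in each remaining chunk where their vectors are dependent modulo 2. Call all chunks drawn so far *pinned*. By Claim 8, at most $b+3\ell\le4\ell$ chunks are pinned.

Choose $k^*\in\{0,\dots,b\}$ that is not the third entry of any given slot. Assign a shift $\theta_\omega$ to each needed mask. For $\omega=\omega(i,g,k)$ with $1\le k\le k^*$, let $\theta_\omega=-\kappa g^{(i)}$. For all others, including $\omega^*$, let $\theta_\omega=0$. Every shift is supported on a pinned chunk.

For each needed mask $\omega$, draw rounded samples until obtaining one, $(a^\omega,v^\omega)$, in which $a^\omega$ agrees with $a_\omega(X)+\theta_\omega$ on all pinned chunks. The expected number of draws is at most $q^{4\ell^2}=2^{O(\kappa^\gamma\log\kappa)}$.

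For each unpinned chunk $c$, draw $X^c$ uniformly among the solutions of
$$\omega_c^\top X^c=a^\omega|_c\qquad\text{for all needed }\omega.$$
The coefficient matrix has full row rank modulo 2, so it has a maximal square submatrix that is invertible over $\mathbb Z_q$. Hence the solutions are easy to sample, and every right-hand side has equally many. The right-hand sides are uniform and independent, given the pinned chunks. Therefore $X$ is uniform.

Now $a^\omega=a_\omega(X)+\theta_\omega$ on all chunks. In particular, $v^{\omega^*}$ gives the label. By (2), for the other needed masks,
$$v^{\omega(i,g,k)}=P_{\omega(i,g,k)}(\zeta(X))-\mathbf 1[1\le k\le k^*]\,z(i,g).$$
Going around the cycle $\mathbb Z_{b+1}$, this indicator can rise only after $k=0$ and can fall only after $k=k^*$. So for $k\ne k^*$, whenever both masks are needed,
$$v^{\omega(i,g,k)}-v^{\omega(i,g,k+1)}=m_{i,g,k}(\zeta(X)).$$
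This supplies all the shares required by Claim 9.

If the samples are uniform, then $v^{\omega^*}$ is uniform in $\mathbb Z_p$ and is not used in choosing $X$. Since $p$ is even, the last assertion follows. ∎

**Proof of Theorem 3.** Suppose $\mathcal A$ is an efficient learner with budget $b$. We may assume that it asks exactly $b$ queries per example. A query at an unused variable is answered by the label; for bookkeeping, assign such variables to an arbitrary fixed slot.

We build a distinguisher, with the masks hard-wired, that runs $\mathcal A$ with $\epsilon=1/10$. Whenever $\mathcal A$ requests an example, the distinguisher proceeds as follows.

1. Save the state of $\mathcal A$.
2. Guess a uniform sequence of $b$ slots, run Claim 10, and hand over $x(X)$ with its label.
3. Answer queries as long as their slots follow the guess. At the first mismatch, restore the saved state and return to step 2 with fresh randomness.

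When $\mathcal A$ outputs a hypothesis, generate one more labelled example by Claim 10. Accept if the hypothesis predicts its label.

Suppose the samples are LWE samples, and fix $s$. In each trial, $X$ is uniform and independent of the guess, and all answers given are correct. For every value of $X$ and of the learner's coins, exactly one guess succeeds, namely the sequence of slots that $\mathcal A$ would query against the true oracle. So a trial succeeds with probability $J^{-b}$, independently of $X$ and the coins. The successful trials therefore form a perfect simulation of $\mathcal A$ on $(\mathcal D,F_s)$. The distinguisher accepts with probability at least $\frac34\cdot\frac9{10}$.

Its expected time is at most $\mathrm{poly}(n)\,J^b\,2^{O(\kappa^\gamma\log\kappa)}$. Since $J^b\le2^{2\ell^2}$, this is $2^{O(\kappa^\gamma\log\kappa)}$. Stop and reject after 100 times this bound. The acceptance probability remains at least $0.665$.

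If the samples are uniform, the last label is independent of the hypothesis and of the last example. The acceptance probability is then at most $1/2$.

We obtain a circuit of size $2^{O(\kappa^\gamma\log\kappa)}<2^{\kappa^\beta}$ with advantage greater than $1/10$, contradicting LWE($\beta$). ∎

**Remark.** A larger constant radius does not evade either lower bound. For $r\le\log n$, replace each pair of variables by $r+1$ copies; both constructions still fit in $n$ variables. Within distance $r$ of an example, the formula then equals the one term that the example satisfies, or is identically $0$. The answer to a query at distance at most $r$ is thus determined by at most $r$ answers at distance 1. So Theorems 2 and 3 hold for such queries when each is charged $r$ units of budget.

## 5 Conclusion and Future Work

The $n$ queries per example in Bary's first algorithm can be replaced by $\delta\log n+2$, for any constant $\delta>0$. Statistical learners cannot reach $o(\log n)$. Under the LWE assumption for all $\beta<1$, no efficient learner can reach $(\log n)^{1/4-\delta}$.

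Several questions remain open.

- Can the computational lower bound be raised to every budget $o(\log n)$?
- Does it hold for learners that may postpone their queries until they have seen the whole sample? Our rewinding argument needs them to finish with one example before taking the next.
- Does a logarithmic budget suffice when only some positive examples are evident, as in Bary's second theorem? Theorem 2 covers that setting, but the rank argument of Theorem 1 does not.
- The polynomial in Theorem 1 has large degree. Is there a practical algorithm with logarithmic budget?
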